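# Gap Function Descent without Compactness and a Characterization of Euclidean Auxiliary Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the gap function method with exact line search converges, on possibly unbounded sets, for all solvable smooth convex equilibrium problems that are strictly monotone and strictly ∇-monotone. The auxiliary function is assumed differentiable, strongly convex and translation invariant. In dimension $n\ge3$, convergence holds if and only if it is a function of a Euclidean distance. For every other choice we construct a smooth, strictly convex, coercive composite minimization problem on which the iterates tend to infinity. For unconstrained variational inequalities with positive definite Jacobian, the exact condition is found in every dimension.

**Key words:** characterization of ellipsoids, descent methods, equilibrium problems, gap functions.

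## 1. Introduction

Given a closed convex set $K\subseteq\mathbb R^n$ and a function $f$ with $f(y,y)=0$ on $K$, consider the equilibrium problem

$$\text{find } y^*\in K \text{ s.t. } f(x,y^*)\ge0,\quad\forall x\in K. \tag{EP}$$

Extending the methods of Fukushima [6] and of Zhu and Marcotte [14] for variational inequalities, Mastroeni [11] solves $EP$ by descent on the gap function

$$h(y):=\max_{x\in K}[-f(x,y)-H(x,y)]. \tag{1}$$

The auxiliary function $H$ is chosen by the user. The condition $H'_x+H'_y=0$, which is (14) in [11], removes $H$ from the assumption that ensures descent. We adopt it on the whole space. Thus, throughout the paper,

$$H(x,y)=\Phi(x-y),$$

where $\Phi$ is continuously differentiable and strongly convex on $\mathbb R^n$, with $\Phi(0)=0$ and $\Phi'(0)=0$.

The convergence theorems of [11] require $K$ to be compact. Section 4 of that paper replaces compactness by strong monotonicity, through an error bound which makes the level sets of $h$ bounded. The later results known to us for a fixed gap function also rest on bounded level sets; see the survey [3] and the recent paper [1].

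We determine how far this requirement can be removed. Call $EP$ *regular* if:

i) $f$ is continuously differentiable around $K\times K$ and convex in $x$;

ii) $f(x,y)+f(y,x)<0$ for distinct $x,y\in K$ (strict monotonicity);

iii) $\langle f'_x(x,y)+f'_y(x,y),x-y\rangle>0$ for distinct $x,y\in K$ (strict ∇-monotonicity);

iv) $EP$ has a solution $y^*$, which is unique by ii).

For $f(x,y)=\langle F(y),x-y\rangle$, conditions ii) and iii) hold when $F$ has a positive definite Jacobian. The level sets of $h$ may then be unbounded, as $F=\arctan$ on $\mathbb R$ shows.

On compact sets every $H$ gives a convergent method for regular problems. Without compactness the choice of $H$ becomes decisive. We call $H$ *radial* if $\Phi(r)$ depends only on $\langle Mr,r\rangle$ for some symmetric positive definite matrix $M$. Our main result is the following.

> For $n\ge3$, the method with exact line search converges for all regular problems and all starting points if and only if $H$ is radial.

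Sufficiency is proved in Section 3. In Section 4 we construct a divergent example for each nonradial $H$. Section 5 gives the corresponding characterization for unconstrained variational inequalities, and shows that for them divergence needs three dimensions.

Some earlier ideas are related to the construction. Our iterates follow three coordinate directions cyclically, as in Powell's example for coordinate search [12]. Smooth convex counterexamples for other methods are given by Bolte and Pauwels [5]. For unconstrained minimization, the search direction is that of dual space preconditioning [10]. The loss of Fejér monotonicity in non-Euclidean norms is known; see [13]. To our knowledge, neither direction of the characterization has appeared before.

We close this section with some notation. Primes denote gradients and Hessians. The conjugate $N:=\Phi^*$ is continuously differentiable, strictly convex and coercive, with $N\ge N(0)=0$ and $N'=(\Phi')^{-1}$. Put

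$$B_c:=\{u:N(u)\le c\},\qquad c>0.$$

We call $H$ *ellipsoidal* if every $B_c$ is an ellipsoid centered at the origin. It is radial exactly when these ellipsoids are also homothetic.

We will use the following classical theorem. See [9] and [7, Section 12], and [8] for this form, in which symmetry is not assumed.

**Blaschke–Kakutani theorem.** *Let $B\subset\mathbb R^3$ be a compact convex set with the origin in its interior. If every plane through the origin is the range of a linear projection which maps $B$ into itself, then $B$ is an ellipsoid centered at the origin.*

## 2. The descent method

Let $x(y)$ be the maximizer in (1), and put $d(y):=x(y)-y$. By [11, Section 2], $d$ is continuous and $h$ is a continuously differentiable gap function, with

$$h'(y)=-f'_y(x(y),y)+\Phi'(d(y)).$$

The method below is Algorithm 3.2 of [11], without the stopping test.

**Algorithm 2.1**

Step 1. Choose $y_0\in K$ and set $k=0$.

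Step 2. Put $d_k:=d(y_k)$, and let $t_k$ be any minimizer of $h(y_k+td_k)$ over $0\le t\le1$.

Step 3. Put $y_{k+1}:=y_k+t_kd_k$, increase $k$ by one and return to Step 2.

The next lemma is the usual argument for compact sets.

LEMMA 2.1 *If $EP$ is regular, every bounded sequence generated by Algorithm 2.1 converges to $y^*$.*

*Proof.* Optimality of $x(y)$ gives $\langle f'_x+\Phi'(d),d\rangle\le0$. Hence, by iii),

$$\langle h'(y),d\rangle\le-\langle f'_x+f'_y,d\rangle<0\quad\text{if } d=d(y)\ne0.$$

Let $\bar y$ be an accumulation point. Then $h(y_k)\downarrow h(\bar y)$. Passing to the limit in $h(y_{k+1})\le h(y_k+td_k)$ gives $h(\bar y)\le h(\bar y+td(\bar y))$ for $0\le t\le1$. Thus $d(\bar y)=0$, so $h(\bar y)=0$ and $\bar y=y^*$. □

REMARK 2.1 Condition iii) is the strict form of (11) in [11], and is the form used in later work [2, 3, 4]. The weak form does not ensure descent. For example, if $F$ is the rotation of the plane by a right angle and $\Phi=\frac12\|\cdot\|^2$, then $h(y+td(y))=(1+t^2)h(y)$ as long as the constraints are inactive.

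## 3. Convergence on unbounded sets

Far from the solution, the vector $\Phi'(d_k)$ points inward. This holds for every $H$.

LEMMA 3.1 *Let $EP$ be regular with $y^*=0$, let $\{y_k\}$ be generated by Algorithm 2.1, and put $u_k:=\Phi'(d_k)$. There are constants $C,R,c_0>0$ such that $\|u_k\|\le C$ and $\|d_k\|\le C$ for all $k$, and*

$$\langle u_k,y_k\rangle\le-c_0\|y_k\|\quad\text{whenever }\|y_k\|\ge R. \tag{2}$$

*Proof.* Omit the index $k$ and write $x=y+d$. Optimality of $x$ and convexity of $f(\cdot,y)$ give

$$f(z,y)-f(x,y)+\langle u,z-x\rangle\ge0,\quad\forall z\in K.$$

Since $N(u)=\langle u,d\rangle-\Phi(d)$, this reads

$$f(z,y)+\langle u,z-y\rangle\ge N(u)-h(y). \tag{3}$$

Taking $z=y$, we get $N(u)\le h(y)\le h(y_0)$. This bounds $u$ and $d=N'(u)$.

For (2) we may suppose that $K$ is unbounded. Every unit vector $v\in K$ satisfies $-f(0,v)>f(v,0)\ge0$. By compactness, $-f(0,v)\ge2c_0$ for some $c_0>0$ independent of $v$.

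Let $\|y\|>1$ and $v=y/\|y\|$. Convexity of $f(\cdot,v)$ and $f(v,v)=0$ yield $f(y,v)\ge2c_0(\|y\|-1)$. By ii), $f(v,y)\le-2c_0(\|y\|-1)$. Taking $z=v$ in (3), we obtain

$$(\|y\|-1)(2c_0+\langle u,v\rangle)\le h(y_0),$$

and (2) follows. □

THEOREM 3.1 *If $H$ is radial and $EP$ is regular, every sequence generated by Algorithm 2.1 converges to $y^*$.*

*Proof.* After an affine change of variables, $y^*=0$ and $\Phi(r)$ depends only on $\|r\|$. Then $d_k$ is a positive multiple of $u_k$. For $\|y_k\|\ge R$, Lemma 3.1 gives $\langle d_k,y_k\rangle\le-(c_0/C)\|d_k\|\|y_k\|$, whence

$$\|y_{k+1}\|^2-\|y_k\|^2\le t_k\|d_k\|\left(C-\frac{2c_0}{C}\|y_k\|\right).$$

So the norm does not increase outside a fixed ball. Since the steps have length at most $C$, the sequence is bounded, and Lemma 2.1 applies. □

## 4. Divergent sequences

Our examples are of the type $VI(\nabla\psi,\phi)$ considered in [11, Section 5]:

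$$K=\mathbb R^n,\qquad f(x,y)=\langle\psi'(y),x-y\rangle+\phi(x)-\phi(y),\qquad\phi(y)=\tfrac12\langle a,y\rangle^2. \tag{4}$$

If $\psi$ is smooth, $\psi''$ is positive definite and $\psi+\phi$ is coercive, this problem is regular. Its solution is the minimizer of $\psi+\phi$.

Put $N_a:=(\Phi+\phi)^*$, which has the properties listed for $N$. Since $\phi$ is quadratic,

$$h(y)=N_a(u(y)),\qquad d(y)=N_a'(u(y)),\qquad u(y):=-(\psi+\phi)'(y). \tag{5}$$

THEOREM 4.1 *Let $n\ge3$ and suppose that $H$ is not radial. There exist $a\in\mathbb R^n$ and $\psi\in C^\infty(\mathbb R^n)$, with $\psi''$ everywhere positive definite and $\psi+\phi$ coercive, such that some sequence generated by Algorithm 2.1 for (4) satisfies*

$$\|y_k\|\to\infty,\qquad\inf_kh(y_k)>0.$$

*If $H$ is not ellipsoidal, one can take $a=0$. If $n=3$, then $\psi$ is real analytic, and the conclusion holds for every $y_0$ in a nonempty open set and every choice of minimizers in Step 2.*

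Together with Theorem 3.1, this proves the main result. Until the last part of the section we take $n=3$.

### 4.1. Three directions of escape

DEFINITION 4.1 *Points $u_1,u_2,u_3$ form an escape triple for $a$ if they have a common value $c=N_a(u_j)$, the vectors $r_j:=N_a'(u_j)$ are linearly independent, and some $e=\sum_j\lambda_jr_j$ with all $\lambda_j>0$ satisfies*

$$\langle a,e\rangle=0,\qquad\langle u_1,e\rangle=\langle u_2,e\rangle=\langle u_3,e\rangle=-q<0.$$

Thus each $u_j$ points against $e$, in agreement with (2), while the three search directions together produce a displacement along $e$.

LEMMA 4.1 *If $H$ is not radial, an escape triple exists for some $a$. If $H$ is not ellipsoidal, one exists for $a=0$.*

*Proof.* Given $e\ne0$, let a bar denote orthogonal projection on $e^\perp$, and put $R_c:=N'(e^\perp\cap\partial B_c)$. The projections of the vectors in $R_c$ are outer normals of the smooth, strictly convex planar set $e^\perp\cap B_c$. Their directions therefore parametrize $R_c$ homeomorphically by the unit circle.

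Call three vectors *balanced* if their projections are pairwise linearly independent and have a vanishing combination with positive coefficients. We first find $e$, a vector $a\perp e$, and points $u_j\in e^\perp$ on one level of $N_a$ whose gradients are balanced and linearly independent.

*Case 1: some $B_c$ is not an ellipsoid centered at the origin.* Take $a=0$. By the Blaschke–Kakutani theorem, there is $e$ such that no linear projection onto $e^\perp$ maps $B_c$ into itself.

Suppose that $R_c\subset v^\perp$ for some $v\ne0$. Then $v\notin e^\perp$, and the projection along $v$ preserves all the inequalities

$$\langle N'(u),\,\cdot-u\rangle\le0,\qquad u\in e^\perp\cap\partial B_c.$$

These hold on $B_c$, and within $e^\perp$ they define $e^\perp\cap B_c$. This contradicts the choice of $e$. Hence $R_c$ spans $\mathbb R^3$.

Take any balanced triple in $R_c$. If it is linearly dependent, it spans a plane $Z$. The set $R_c\setminus Z$ is nonempty and relatively open. It therefore contains an $r$ such that $-\bar r$ is interior to the cone spanned by two of the three projections. These two vectors and $r$ are balanced and independent.

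*Case 2: $B_c=\{u:\langle Q_cu,u\rangle\le1\}$ for all $c$.* Since $H$ is not radial, there are $c'<c$ such that $Q_{c'}$ and $Q_c$ are not proportional. Choose $e$ so that the planes $Q_{c'}e^\perp$ and $Q_ce^\perp$ differ. They are spanned by $R_{c'}$ and $R_c$, respectively.

Take $r_3\in R_{c'}\setminus Q_ce^\perp$. Take $r_1,r_2\in R_c$ whose projections lie on opposite sides of $-\bar r_3$ and form with it angles slightly smaller than $\pi/2$. The three vectors are independent and, since $R_c$ is bounded,

$$-\bar r_3=\mu_1\bar r_1+\mu_2\bar r_2,\qquad\mu_1,\mu_2>0,\qquad\mu_1+\mu_2>1.$$

Define $a\in e^\perp$ by $\langle a,r_1\rangle=\langle a,r_2\rangle=\sigma$, where

$$\sigma^2\big((\mu_1+\mu_2)^2-1\big)=2(c-c').$$

The points $u_j:=(\Phi+\phi)'(r_j)$ lie in $e^\perp$ and satisfy $N_a'(u_j)=r_j$. Moreover,

$$N_a(u_j)=N(\Phi'(r_j))+\phi(r_j)=c+\sigma^2/2,\qquad j=1,2,3.$$

In both cases a positive combination of the gradients is a nonzero multiple of $e$. After changing the sign of $e$ if necessary, $e$ has positive coordinates in the basis $r_1,r_2,r_3$. This property survives small displacements of the $u_j$. Since $\bar r_j\ne0$, the level surface is transversal to $e^\perp$ at $u_j$. We can therefore move each $u_j$ on that surface to the plane $\langle u,e\rangle=-q$, for a small $q>0$. □

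### 4.2. Construction of the problem

Fix an escape triple. The algorithm is invariant under linear changes of variables, so we take $e_j:=\lambda_jr_j$ as the standard basis. Then $e=(1,1,1)$. Indices are read modulo 3 unless stated otherwise.

Put $b_j:=\langle u_j,e_j\rangle>0$ and $b:=(b_1,b_2,b_3)$, and define

$$\omega:=b_1+b_2+b_3+q,\qquad p_j:=\frac{b-u_j}{\omega},\qquad G(s):=N_a(b-\omega s),\qquad S:=\{s:G(s)\le c\}.$$

Then $\langle p_j,e_j\rangle=0$, $\langle p_j,e\rangle=1$ and $G'(p_j)=-\alpha_je_j$, where $\alpha_j:=\omega/\lambda_j$. By strict convexity,

$$G(s)\ge c-\alpha_j\langle s,e_j\rangle,\quad\text{with equality only at } s=p_j. \tag{6}$$

Thus $S$ lies in the nonnegative orthant and meets the $j$-th coordinate plane only at $p_j$. In particular,

$$p_{j+1}=\pi_je_j+(1-\pi_j)e_{j+2},\qquad0<\pi_j<1.$$

Reversing the cyclic order replaces $\sum\pi_j$ by $3-\sum\pi_j$, so we may assume $\sum\pi_j>1$. Choose $\beta_j\in(0,\pi_j)$ with $\sum\beta_j=1$. Then choose $0<\theta<\min\beta_j$ so small that $m_j:=\beta_j/(1-\theta)<\pi_j$. Put

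$$p_{j+1}^-:=m_je_j+(1-m_j)e_{j+2},\qquad p_{j+1}^+:=e_j.$$

The points $p_j^+,\ p_{j+1}^-,\ p_{j+1},\ p_{j+1}^+$ are distinct and lie in this order on the segment $[e_{j+2},e_j]$. This segment meets $S$ only at $p_{j+1}$.

For $j\in\mathbb Z$, define a staircase and values at its vertices by

$$v_1=0,\quad v_{j+1}=v_j+e_j,\qquad\gamma_1=0,\quad\gamma_{j+1}=\gamma_j+\beta_j.$$

Let $\rho>0$ be a scale factor and $\chi:=(\rho/\omega)\phi$. Define the *pieces*

$$A_j^\pm(z):=\gamma_j+\langle p_j^\pm,z-v_j\rangle+\chi(z-v_j).$$

The function $\chi$ is invariant under translations along $e$. Hence $A_j^\pm(z+te)=A_j^\pm(z)+t$ and $A_{j+3}^\pm=A_j^\pm$. There are thus six pieces, and their gradients and differences are invariant along $e$. Let $A$ be their maximum, and call a piece *active* where it equals $A$.

LEMMA 4.2 *If $\rho$ is small enough, the following hold on each half-line $v_j+\tau e_j$, $\tau\ge0$.*

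*a) At $\tau=0$ the active pieces are exactly $A_j^+$ and $A_j^-$.*

*b) For $0\le\tau<1$ only $A_j^\pm$ and $A_{j+1}^-$ can be active, and the segment joining the gradients of $A_j^+$ and $A_{j+1}^-$ does not meet $S$.*

*c) For $\tau>1$ no subgradient of $A$ belongs to $S$.*

*Proof.* First let $\chi=0$. The values on the half-line are:

| piece | value minus $\gamma_j$ |
|---|---|
| $A_j^\pm$ | $0$ |
| $A_{j+1}^-$ | $m_j(\tau-\theta)$ |
| $A_{j+1}^+$ | $\beta_j+\tau-1$ |
| $A_{j-1}^-$ | $(1-m_{j+1})\tau-\beta_{j-1}$ |
| $A_{j-1}^+$ | $-\beta_{j-1}$ |

The last two values are negative on $[0,\theta]$. At $\tau=1$ they are smaller than $m_j(1-\theta)=\beta_j$, because $m_{j+1}>\beta_{j+1}$. By linearity, these two pieces are inactive on $[0,1]$. At $\tau=0$ all values except the first are negative. Also, $[p_j^+,p_{j+1}^-]$ has positive distance from $S$.

These strict properties persist for small $\rho$. On the half-line, the identities $A_j^+=A_j^-$ and $A_{j+1}^+-A_{j+1}^-=(1-m_j)(\tau-1)$ hold for every $\rho$. This proves a) and b).

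By a), $p_{j+1}^+=e_j$ is a subgradient of $A$ at $\tau=1$. By convexity, a subgradient $s$ at $\tau>1$ satisfies $\langle s,e_j\rangle\ge1$. It also satisfies $\langle s,e\rangle=1$. The only such point of the nonnegative orthant is $e_j$, which is not in $S$. □

Fix such a $\rho$, with also $\rho\lambda_j<1$ for all $j$. Choose $\Lambda>0$ with

$$\alpha_{j+1}\exp(-\Lambda)<\alpha_j,\qquad j=1,2,3, \tag{7}$$

and put

$$\varepsilon(z):=\exp(-\Lambda\langle e,z\rangle),\qquad\delta:=\varepsilon^5,\qquad\xi_j^+:=\frac{A_j^++\varepsilon^2}{\delta},\qquad\xi_j^-:=\frac{A_j^-}{\delta}.$$

Letting $i$ run over the six pieces, define

$$\Psi:=\frac{\varepsilon}{\Lambda}+\delta\log\sum_i\exp\xi_i,\qquad\psi(\rho z):=\rho\,\big[\omega(\Psi-\chi)(z)-\langle b,z\rangle\big]. \tag{8}$$

This is the standard exponential smoothing of a maximum, with two corrections. The term $\varepsilon/\Lambda$ makes the gap smaller at each vertex than at the preceding one. The term $\varepsilon^2$ makes each search line leave its vertex on the side where $A_j^+$ dominates.

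LEMMA 4.3 *The function $\psi$ is real analytic, $\psi''$ is positive definite, and $\psi+\phi$ is coercive.*

*Proof.* Analyticity is clear. Put $w_i:=\exp\xi_i/\sum_l\exp\xi_l$ and $E:=-\sum_iw_i\log w_i\in[0,\log6]$. Let $W$ be the total weight of the three pieces $A_j^+$. Differentiation gives

$$\Psi'=\sum_iw_iA_i'-(\varepsilon+2\Lambda W\varepsilon^2+5\Lambda E\delta)\,e, \tag{9}$$

$$\Psi''=\chi''+(\Lambda\varepsilon+4\Lambda^2W\varepsilon^2+25\Lambda^2E\delta)\,ee^T+\delta\sum_{i<l}w_iw_l(\xi_i'-\xi_l')(\xi_i'-\xi_l')^T. \tag{10}$$

Thus $\Psi''-\chi''$ is positive semidefinite. A vector $v$ in its kernel satisfies $\langle e,v\rangle=0$, and then $\langle p_j^+-p_j^-,v\rangle=0$ for all $j$. Since

$$p_j^+-p_j^-=(1-m_{j-1})(e_{j-1}-e_{j+1}), \tag{11}$$

it follows that $v=0$.

Finally, $\Psi\ge\varepsilon/\Lambda+\max_jA_j^+$ and $\chi\ge0$. Therefore

$$\rho^{-1}(\psi+\phi)(\rho z)\ge\frac{\omega}{\Lambda}\varepsilon(z)+q\max_j\langle z,e_j\rangle-\text{const}.$$

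On a sublevel set of the right-hand side, the coordinates of $z$ are bounded above and their sum is bounded below. This proves coercivity. □

### 4.3. Analysis of the line search

In the variable $z=y/\rho$, formula (5) shows that the gap function is $G(\Psi'(z))$. The search segment goes from $z$ to $z+D(z)/(\rho\omega)$, where

$$D(z):=-G'(\Psi'(z)).$$

Put

$$L_j:=v_j+\mathbb Re,\qquad\ell_j(z):=\langle p_j^+-p_j^-,z-v_j\rangle,\qquad\zeta_j:=\xi_j^+-\xi_j^-.$$

By (11), $L_{j+1}=\{\ell_j=\ell_{j+1}=0\}$. Moreover $\delta\zeta_j=\ell_j+\varepsilon^2$. Consequently, when $\varepsilon\to0$ and $\zeta_j$ stays bounded,

$$\ell_j=O(\varepsilon^2),\qquad\delta\zeta_j'=p_j^+-p_j^-+O(\varepsilon^2). \tag{12}$$

Define $\bar\zeta_j$ by

$$p_j=\frac{p_j^-+\exp(\bar\zeta_j)\,p_j^+}{1+\exp(\bar\zeta_j)}.$$

Let $U_j(\eta)$ be the open set of points $z$ at which

$$\varepsilon<\eta,\qquad\operatorname{dist}(z,L_j)<\varepsilon^{3/2},\qquad|\zeta_j-\bar\zeta_j|<1,\qquad|\langle\zeta_j',D\rangle|<1/\varepsilon.$$

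LEMMA 4.4 *The sets $U_j(\eta)$ are nonempty for every $\eta>0$. If $\eta$ is small enough and $z\in U_j(\eta)$, then every minimizer $z^+$ of the gap function on the search segment satisfies*

$$z^+\in U_{j+1}(\eta),\qquad\langle e,z^+-z\rangle>\tfrac12.$$

*Proof.* By Lemma 4.2 a), in a fixed tube around $L_j$ the weights of the four pieces other than $A_j^\pm$ tend to zero faster than any power of $\varepsilon$. We use this fact repeatedly. We also note that $p_j$ is the only stationary point of the strictly convex function $G$ restricted to the line through $p_j^-$ and $p_j^+$.

*Nonemptiness.* Start from a point of $L_j$ with small $\varepsilon$ and move parallel to $p_j^+-p_j^-$, which leaves $\varepsilon$ unchanged. Within distance $O(\varepsilon^2)$, the function $\zeta_j$ runs through $[\bar\zeta_j-\frac12,\bar\zeta_j+\frac12]$. At the two ends of this range, $\Psi'$ tends, as $\varepsilon\to0$, to points of $[p_j^-,p_j^+]$ on opposite sides of $p_j$. By (12), $\langle\zeta_j',D\rangle$ has opposite signs there. It vanishes in between, at a point of $U_j(\eta)$.

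For the second assertion, take any sequence of points $z\in U_j(1)$ with $\varepsilon_0:=\varepsilon(z)\to0$, and corresponding minimizers $z^+$. It suffices to verify, along a subsequence, the inequality $\langle e,z^+-z\rangle>\frac12$ and the last three conditions defining $U_{j+1}$. All limits below refer to this sequence.

*Step 1: the direction.* By (9), $\Psi'(z)$ is bounded and its limit points lie in $[p_j^-,p_j^+]$. By (12) and the last condition defining $U_j$,

$$\langle p_j^+-p_j^-,D(z)\rangle=O(\varepsilon_0^2). \tag{13}$$

Each limit point is therefore stationary for $G$ on that segment. Hence $\Psi'(z)\to p_j$ and $D(z)\to\alpha_je_j$.

Write the search segment as

$$z(\tau):=z+\tau D(z)/\alpha_j,\qquad0\le\tau\le1/(\rho\lambda_j).$$

The value $\tau=1$ is interior to this interval. Uniformly in $\tau$, we have $z(\tau)\to v_j+\tau e_j$ modulo $\mathbb Re$, and $\varepsilon(z(\tau))/\varepsilon_0\to\exp(-\Lambda\tau)$.

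By (12) and (13), $\ell_j=O(\varepsilon_0^2)$ on the whole segment. Applying (12) to $j+1$, we obtain

$$\operatorname{dist}(z(\tau),L_{j+1})=O(\varepsilon_0^2)\quad\text{whenever }\zeta_{j+1}(z(\tau))\text{ stays bounded}. \tag{14}$$

*Step 2: a comparison point.* The function $(\delta\zeta_{j+1})(z(\tau))$ converges uniformly to $(1-m_j)(\tau-1)$. By the intermediate value theorem, there is $\tau^*\to1$ with $\zeta_{j+1}(z(\tau^*))=\bar\zeta_{j+1}$. By (9) and (14),

$$\Psi'(z(\tau^*))=p_{j+1}-\varepsilon(z(\tau^*))\,e+O(\varepsilon_0^2).$$

Since $z^+$ is a minimizer,

$$G(\Psi'(z^+))\le c+\alpha_{j+1}\exp(-\Lambda)\,\varepsilon_0+o(\varepsilon_0). \tag{15}$$

*Step 3: the beginning of the segment.* For $\tau\le\varepsilon_0^{5/4}$, the distance from $z(\tau)$ to $L_j$ is $o(\varepsilon_0)$. Thus (9) gives $\langle\Psi'(z(\tau)),e_j\rangle=-\varepsilon_0+o(\varepsilon_0)$. By (6), the gap there is at least $c+\alpha_j\varepsilon_0+o(\varepsilon_0)$. In view of (7) and (15), eventually $z^+=z(\tau^+)$ with $\tau^+>\varepsilon_0^{5/4}$.

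Now consider $\delta\zeta_j=\ell_j+\varepsilon^2$ as a function of $\tau$. At $\tau=0$ its value is $O(\varepsilon_0^5)$ and its derivative is $O(\varepsilon_0^4)$, because $z\in U_j(1)$. Its second derivative is at least a positive constant times $\varepsilon_0^2$. So, for constants $c_1,c_2>0$,

$$(\delta\zeta_j)(z(\tau))\ge c_1\varepsilon_0^2\tau^2-c_2(\varepsilon_0^4\tau+\varepsilon_0^5).$$

Since $\tau^+>\varepsilon_0^{5/4}$, it follows that $\zeta_j(z^+)\to+\infty$. The weight of $A_j^-$ at $z^+$ therefore tends to zero.

*Step 4: location of the minimizer.* Pass to a subsequence along which $\tau^+\to\bar\tau$ and the weights at $z^+$ converge. Then $\Psi'(z^+)$ tends to a convex combination $s$ of gradients of pieces active at $v_j+\bar\tau e_j$. The piece $A_j^-$ does not occur in it, and $s\in S$ by (15).

Lemma 4.2 b) excludes $\bar\tau<1$, and c) excludes $\bar\tau>1$. Hence $\bar\tau=1$ and

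$$s\in[p_{j+1}^-,p_{j+1}^+]\cap S=\{p_{j+1}\}.$$

Consequently $\zeta_{j+1}(z^+)\to\bar\zeta_{j+1}$ and $\langle e,z^+-z\rangle\to1$. The distance condition follows from (14).

*Step 5: the new direction.* Since $\tau^+$ is interior,

$$\langle\Psi''(z^+)D(z),D(z^+)\rangle=0.$$

By (10), at $z^+$ we have

$$\Psi''=\delta\,w_{j+1}^+w_{j+1}^-\,\zeta_{j+1}'(\zeta_{j+1}')^T+O(1).$$

Indeed, all differences $\xi_i'-\xi_l'$ are $O(1/\delta)$, and every other pair contains a negligible weight. The two displayed weights have positive limits. By (11) and (12),

$$\langle(\delta\zeta_{j+1}')(z^+),D(z)\rangle\to\alpha_j(1-m_j)\ne0.$$

Therefore $\langle\zeta_{j+1}'(z^+),D(z^+)\rangle=O(1)$, which gives the last condition. □

### 4.4. Proof of Theorem 4.1

Let $n=3$ and $y_0\in\rho U_1(\eta)$, with $\eta$ small. By Lemma 4.4, the points $y_k/\rho$ visit the three sets $U_j(\eta)$ cyclically, and $\langle e,y_k\rangle\to\infty$. By Step 1 of its proof, $h(y_k)\to c>0$ and the directions $d_k$ are bounded. Lemmas 4.1 and 4.3 give the remaining assertions.

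Now let $n>3$. There is a three-dimensional subspace $V$ on which $\Phi$ is not radial. Otherwise the gauge of $\{\Phi\le1\}$ would satisfy the parallelogram law, and $\Phi$ would depend only on that gauge.

If $H$ is not ellipsoidal, $V$ can be chosen so that the restriction is not ellipsoidal. Indeed, the sublevel sets of $(\Phi|_V)^*$ are the orthogonal projections of the sets $B_c$ on $V$. If all of these were centered ellipsoids, the support function of each $B_c$ would satisfy the parallelogram law.

The case $n=3$ provides $a\in V$, a function $\psi_0$ on $V$ with gap function $h_0$, and a divergent sequence $\{y_k\}\subset V$ with bounded directions $d_k$. Let $g_k$ be the component of $-\Phi'(d_k)$ in $V^\perp$, and take $R>\sup_k\|g_k\|$. The points $y_k$ are distinct and have no accumulation point. Hence there is a smooth map $m:V\to V^\perp$ such that

$$R\,m(y_k)/\nu(y_k)=g_k,\qquad\text{where }\nu:=\sqrt{1+\|m\|^2}.$$

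For $(v,z)\in V\times V^\perp$ and a positive smooth function $\sigma$ on $V$, put

$$T(v,z):=\big(z+\sigma(v)m(v),\ \sigma(v)\big),\qquad\psi(v,z):=\psi_0(v)+R\big(\|T(v,z)\|-\sigma(v)\nu(v)\big).$$

Then $\psi(v,0)=\psi_0(v)$ and $\psi'_z(y_k,0)=g_k$.

In $\psi''$, the term coming from the Hessian of the norm is positive semidefinite. It is positive on nonzero vectors of $V^\perp$, because $\sigma>0$. The other added terms act only on $V$, and their norm is at most

$$R\big(\|(\sigma m)''\|+\|\sigma''\|+\|(\sigma\nu)''\|\big).$$

Choose $\sigma$ so that this bound is everywhere below the least eigenvalue of $\psi_0''$, and so that $\sigma\nu\le1$. For this it suffices to sum a locally finite, compactly supported partition of unity with sufficiently small positive coefficients. Then $\psi''$ is positive definite. Also $\psi(v,z)\ge\psi_0(v)+R(\|z\|-2)$, so $\psi+\phi$ is coercive.

By the choice of $g_k$, we have $-(\psi+\phi)'(y_k)=(\Phi+\phi)'(d_k)$ in $\mathbb R^n$. Thus the direction at $y_k$ is still $d_k$, and $h(y_k)=h_0(y_k)$. Elsewhere on $V$ we have $h\ge h_0$, because the maximum in (1) is taken over a larger set. So each $y_{k+1}$ still minimizes $h$ on its search segment. □

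## 5. Unconstrained variational inequalities and minimization

Let $K=\mathbb R^n$ and $f(x,y)=\langle F(y),x-y\rangle$. Then $h(y)=N(-F(y))$ and $d(y)=N'(-F(y))$. The problem is regular when $F$ is continuously differentiable, has a positive definite Jacobian, and has a zero.

THEOREM 5.1 *All sequences generated by Algorithm 2.1 converge to the solution, for all such $F$, if and only if $n\le2$ or $H$ is ellipsoidal.*

*Proof.* Necessity follows from Theorem 4.1 with $a=0$ and $F=\psi'$.

For sufficiency, let $y^*=0$. By Lemma 2.1 it is enough to exclude an unbounded sequence. For such a sequence $u_k=-F(y_k)$, and (2) implies $c:=\lim N(u_k)>0$.

*The ellipsoidal case.* Let $B_c=\{u:\langle Qu,u\rangle\le1\}$. The points $u_k$ approach $\partial B_c$, where $N'(u)$ is a positive multiple of $Qu$. Hence $Q^{-1}d_k=\mu_ku_k+o(1)$, with $\mu_k$ bounded below by a positive constant. By (2) and the boundedness of $d_k$, the quantity $\langle Q^{-1}y_k,y_k\rangle$ does not increase when both $k$ and $\|y_k\|$ are large. So the sequence is bounded, a contradiction.

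*The case $n=1$.* Here $d_k$ is a positive multiple of $u_k$, and the proof of Theorem 3.1 applies.

*The case $n=2$.* Take $M$ larger than both $2\sup_k\|F(y_k)\|$ and $\max_{\|v\|=1}\|F(v)\|$, and put

$$\sigma(y):=\sup\{\langle F(z),y\rangle:\ \|F(z)\|\le M\}.$$

This function is positively homogeneous, $M$-Lipschitz and positive off the origin. Suppose that $\|z_i\|\to\infty$, $z_i/\|z_i\|\to v$, $\|F(z_i)\|\le M$ and $F(z_i)\to p$. Dividing $\langle F(z_i)-F(z),z_i-z\rangle\ge0$ by $\|z_i\|$ and passing to the limit, we find

$$\langle p,v\rangle=\sigma(v). \tag{16}$$

We claim that

$$F(y_{k+1})-F(y_k)\to0\quad\text{as }\|y_k\|\to\infty. \tag{17}$$

Otherwise, along a subsequence tending to infinity, $y_k/\|y_k\|\to v$, $F(y_k)\to p$ and $F(y_{k+1})\to\tilde p\ne p$. Choose $z_k\in[y_k,y_{k+1}]$ with

$$\|F(z_k)-F(y_k)\|=\tfrac12\|F(y_{k+1})-F(y_k)\|,$$

and let $s$ be a limit point of $F(z_k)$. By (16), the points $p,\tilde p,s$ are collinear, so $s=p\pm\frac12(\tilde p-p)$.

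Put $d=N'(-p)$. Monotonicity gives $\langle s-p,d\rangle\ge0$. Strict convexity and $N(-p)=N(-\tilde p)=c$ give $\langle\tilde p-p,d\rangle>0$. Thus $s$ is the midpoint of $p$ and $\tilde p$, and $N(-s)<c$. This contradicts $h(z_k)\ge h(y_{k+1})\ge c$, and proves (17).

Let $r\to\infty$. By (16), the difference $\sigma(y_i)-\langle F(y_i),y_i\rangle$ is $o(r)$, uniformly over the indices with $r\le\sigma(y_i)\le2r$. Choose $\ell=\ell(r)\to\infty$ with $\ell=o(r)$ so that this difference is $o(\ell)$.

Let $k$ be the last index with $\sigma(y_k)\le r$ before $\sigma$ first exceeds $2r$. Let $k'$ be the first later index with $\|y_{k'}-y_k\|\ge\ell$. Since the steps are bounded, $\sigma(y_k)=r+O(1)$ and, for large $r$, $r<\sigma(y_{k'})\le2r$.

Along a sequence of values of $r$, we have $y_k/\|y_k\|\to v$ and $F(y_k)\to p$. For $k\le i\le k'$, the vectors $y_i/\|y_i\|$ tend uniformly to $v$. By (16), the vectors $F(y_i)$ approach the set

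$$\{s:\ N(-s)=c,\ \langle s,v\rangle=\sigma(v)\},$$

which has at most two points. By (17), they tend uniformly to $p$. With $d=N'(-p)$, it follows that $y_{k'}-y_k=\ell\,d/\|d\|+o(\ell)$. Since $\langle p,d\rangle\le-c<0$,

$$\sigma(y_{k'})=\langle F(y_{k'}),y_{k'}\rangle+o(\ell)\le\sigma(y_k)+\ell\,\frac{\langle p,d\rangle}{\|d\|}+o(\ell)<r$$

for large $r$, a contradiction. □

COROLLARY 5.1 *Let $n\ge3$ and $\Phi=\frac12|\cdot|^2$, where $|\cdot|$ is a non-Euclidean norm with differentiable, strongly convex square, such as the $\ell_p$ norm with $1<p<2$. There is a coercive $\psi\in C^\infty(\mathbb R^n)$ with positive definite Hessian such that Algorithm 2.1, applied to $F=\psi'$, generates a sequence with $\psi(y_k)\to+\infty$.*

*Proof.* The sets $B_c$ are balls of the dual norm, so they are not ellipsoids. Apply Theorem 4.1 with $a=0$. □

The Hessian in (8) is unbounded, and the proof of Theorem 4.1 uses exact line search. For a suitable $H$, failure occurs without either feature.

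EXAMPLE 5.1 Write $y=(z,w)\in\mathbb R^2\times\mathbb R$. Let $\vartheta$ be smooth, equal to $0$ near $0$ and to $2$ on $[1,\infty)$. For large $R$, the function

$$N(u):=\tfrac12\|u\|^2+\vartheta(\|u\|/R)\langle u,e_3\rangle$$

has Hessian between $\frac12I$ and $\frac32I$. Thus $\Phi=N^*$ is smooth and strongly convex, has a Lipschitz gradient, and equals $\frac12\|\cdot\|^2$ near the origin.

With $J$ the rotation by a right angle, put

$$F(y):=(Jz,1)+P'(y),\qquad P(y):=2\log\Big(1+\exp\big(\sqrt{1+\|z\|^2}-w\big)\Big).$$

Then $F$ is globally Lipschitz, has a positive definite Jacobian, and vanishes at $(0,1)$. Where $\|F(y)\|\ge R$, we have $d(y)=(-Jz,1)-P'(y)$.

Fix $z_0$ with $\|z_0\|>R+2$. Consider any steps $t_k\in[0,1]$ that keep $h(y_k)\le h(y_0)$. Since $P'$ is bounded, so is $\{z_k\}$, uniformly in $w_0$. Hence $\|P'(y_k)\|\le C\exp(-w_k)$, with $C$ independent of $w_0$. For large $w_0$, as long as $\|z_k\|\ge R+1$,

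$$w_{k+1}\ge w_k+t_k/2,\qquad\|z_{k+1}\|\ge\|z_k\|-Ct_k\exp(-w_k).$$

The first inequality gives $t_k\exp(-w_k)\le3[\exp(-w_k)-\exp(-w_{k+1})]$. The total loss in $\|z_k\|$ is therefore at most $3C\exp(-w_0)<1$. By induction, $\|z_k\|\ge R+1$ for all $k$. So no descent rule with steps in $[0,1]$ along $d_k$ approaches the solution.

## 6. Concluding remarks

For a radial auxiliary function and a strictly ∇-monotone problem, the strong monotonicity used in [11] to dispense with compactness can be weakened to strict monotonicity and solvability. For $n\ge3$, no other differentiable, strongly convex, translation invariant auxiliary function admits this improvement.

Two questions remain open. In the plane we have proved convergence for all $H$ only for unconstrained variational inequalities, and we do not know whether it extends to all regular problems. For globally Lipschitz operators, Example 5.1 shows that some restriction on $H$ is still needed, but we have not determined the exact one.
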